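\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\st}{st}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Extracting a basis inside a sparse matrix]{Extracting a basis inside a sparse
matrix: no low-stretch trees in dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every matrix $U$ with $N$ columns contains a basis $U_\sigma$ with
$\Vert U_\sigma^\dagger U\Vert_{\rm HS}^2\le N^2$. For the incidence matrix of a graph,
low-stretch spanning trees reduce this to $N\log^{O(1)}N$. We show that they have no
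analogue in dimension two. We construct simplicial $2$-complexes of bounded degree with
$N$ triangles in which every basis has total stretch at least $N^{3/2}/\log^{O(1)}N$. If
$k\ge\sqrt N$ additional columns may be selected, these complexes attain, up to logarithmic
factors, the bounds valid for arbitrary matrices: $N^2/k$ for the stretch, and $(N/k)^2$
for the condition number of an ultrasparsifier.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be a real matrix of rank $n$ with columns $u_1,\dots,u_N$. We write $U^\dagger$
for its pseudoinverse, $s_1(U)\ge s_2(U)\ge\cdots$ for its singular values and
$\Vert U\Vert_{\rm HS}$ for its Hilbert-Schmidt norm. For a set of indices $\sigma$, the
corresponding column submatrix is $U_\sigma$, the space of vectors supported on $\sigma$
is $\R^\sigma$, and $x_\sigma$ is the part of a vector $x$ lying in $\R^\sigma$. The
orthogonal projection onto a subspace $W$ is $P_W$. The letters $c,C$ stand for positive
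universal constants which may change from line to line. We call $\sigma$ \emph{spanning}
if $U_\sigma$ has rank $n$, and a \emph{basis} if moreover $|\sigma|=n$. The
\emph{stretch} of a spanning set is
$$
\st(\sigma)=\Tr\big((U_\sigma U_\sigma^t)^\dagger UU^t\big)
=\Vert U_\sigma^\dagger U\Vert_{\rm HS}^2 .
$$
It depends only on $\ker U$, and it equals $\Tr(U_\sigma U_\sigma^t)^{-1}$ when $UU^t=Id$.

The selection of columns with a small trace of the inverse was studied by de
Hoog-Mattheij \cite{dHM}, Gluskin-Olevskii \cite{GO} and Avron-Boutsidis \cite{AB}.
Youssef \cite{Y} extended their estimate to summands of arbitrary rank and to selections
containing a fixed block; see also \cite{XX}. In terms of stretch, the estimate reads as
follows.

\begin{theo}[\cite{dHM,GO,AB,Y}]\label{general}
For every $U$ and every $0\le k\le N-n$, there is a spanning set $\sigma$ of size $n+k$
such that
$$
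\st(\sigma)\le\frac{n(N-n+1)}{k+1}.
$$
\end{theo}

Graphs, which are the main application discussed in \cite{Y}, behave far better. When $U$
is the incidence matrix of a connected graph, bases are spanning trees and $\st(\sigma)$
is the total stretch in the usual sense \cite{SW,AB}. Following Alon-Karp-Peleg-West
\cite{AKPW}, Abraham-Neiman \cite{AN} proved that some tree has stretch
$O(N\log N\log\log N)$. This saving of almost a factor $N$ underlies the Laplacian solver
of Spielman-Teng \cite{ST} and the ultrasparsifiers of \cite{KMST}.

We ask whether such a saving is available for other sparse matrices. The first case to
consider is the boundary matrix of a two-dimensional simplicial complex. Its rows are the
edges, its columns are the triangles, and each column has three nonzero entries, equal to
$\pm1$. A basis is a maximal set of triangles supporting no real $2$-cycle. Each triangle
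has the same boundary as a unique real chain in the basis, and the stretch is the sum of
the squared Euclidean norms of these chains.

For a complex embedded piecewise linearly in $\R^3$, the $2$-cycles form the cut space of
the dual graph, so the bound of \cite{AN} still holds. Fast solvers for some of these
complexes were obtained in \cite{CFM}. On the other hand, linear systems in general
$2$-complexes are as hard to solve as arbitrary sparse ones \cite{DKPZ}, but this does not
exclude the existence of good bases. Polynomial lower bounds are known when a chain modulo
$2$ is measured by the size of its support \cite{NR,DGK}. They do not apply to the
Euclidean norm of a real chain, whose coefficients may be small. The examples showing that
the estimate of \cite{AB} is sharp do not have orthonormal rows (see \cite{KO}), so they
do not apply either. For real sparse matrices we know of no earlier lower bound beyond the
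order $N\log N$ given by graphs \cite{AKPW}.

Our main result shows that $2$-complexes can be essentially as bad as arbitrary matrices.

\begin{theo}\label{main}
For every $N$ there is a simplicial $2$-complex with $N$ triangles whose boundary matrix
$U$, of rank $n$, satisfies
\begin{equation}\label{eq-main}
s_j\big(U_\sigma^\dagger U\big)\ge\frac{c\,N/j}{\log^{24}(2+N/j)}
\qquad\text{for every basis $\sigma$ and every $\sqrt N\le j\le n$.}
\end{equation}
Every edge lies in at most three triangles, every vertex has degree at most $C$, and the
complex embeds in $\R^4$. Moreover $u_i^t(UU^t)^\dagger u_i\ge1/2$ for all $i$, so that
$n\ge N/2$.
\end{theo}

In particular every basis has stretch at least $cN^{3/2}/\log^{48}N$, for $N\ge2$.

Up to the logarithm, \eqref{eq-main} is optimal for each $j$. Indeed, if $\sigma$ is a
basis of maximal volume in any matrix, all minors of $U_\sigma^\dagger U$ have modulus at
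most $1$. The Cauchy-Binet formula then gives $s_j^{2j}\le\binom nj\binom Nj$, hence
$s_j\le eN/j$. As for the range of $j$, Goreinov-Tyrtyshnikov-Zamarashkin \cite{GTZ}
conjectured that every real matrix has a basis with $s_1\le\sqrt N$ (see \cite{SP} for rank
two). Extending \eqref{eq-main} to $j=N^{1/2-\delta}$ would refute that conjecture.

Fixed blocks explain why graphs and complexes differ. Forcing a block into the basis
amounts to taking the quotient by its span. In a graph this is a contraction, which gives
another graph. In a $2$-complex the block can carry out an arbitrary linear computation.
It is therefore enough to find a dense matrix which has no good basis and can be applied
to a vector in a nearly linear number of operations. A fully random matrix is far too
expensive for this purpose. The following substitute is the main part of the work.

\begin{theo}\label{fast}
Let $1\le\ell\le q$ be integers, and set $K=18(100q)^5$, $m=K^{2\ell+1}$ and
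$d=K^{\ell+1}$. There is an $m\times2m$ matrix $A=A_{\ell+1}\cdots A_1$, each factor
having orthonormal rows and at most $4K^3m$ nonzero entries, with the following property.
For every $J\subset\{1,\dots,2m\}$ with $|J|\le m$, the kernel of $A$ contains a subspace
of dimension $d/8$ on which
$$
\Vert x_J\Vert\le800\,\frac dm\,\Vert x\Vert .
$$
\end{theo}

The matrix $A$ is built on a tree. A node lying above $m$ coordinates holds a random
rotation in dimension slightly larger than $\sqrt m$. Such a rotation has few entries, yet
its spectral statistics concentrate well enough for a union bound over all $2^m$
selections.

Section 2 draws the consequences of Theorem~\ref{main}. Theorem~\ref{fast} is proved in
Section 3 and Theorem~\ref{main} in Section 4. The Appendix contains two Gaussian
estimates and the embedding in $\R^4$.

\section{Derived results}

In this section $U$ is the matrix of Theorem~\ref{main}, $0\le k\le N-n$, and
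$$
\rho=\frac{N}{k+\sqrt N}.
$$
Our first corollary says that, for $k\ge\sqrt N$, Theorem~\ref{general} is sharp up to a
logarithmic factor even for boundary matrices of bounded degree.

\begin{coro}\label{cor-trace}
Let $\sigma$ be a spanning set of size $n+k$. Then
$$
\st(\sigma)\ge\frac{c\,N\rho}{\log^{48}(2+\rho)}
\qquad\text{and}\qquad
s_1\big(U_\sigma^\dagger U\big)^2\ge\frac{c\,\rho^2}{\log^{48}(2+\rho)} .
$$
\end{coro}

\begin{proof}
Replace $U$ by a matrix with orthonormal rows and the same kernel. The numbers
$s_i(U_\sigma^\dagger U)^{-2}$, $i\le n$, are then the eigenvalues of $U_\sigma U_\sigma^t$
in increasing order, and they are at most $1$. Put $j=k+\lceil\sqrt N\rceil$, so that
$\rho/2\le N/j\le\rho$. If $2j>n$, then $\rho<8$, and the trivial bounds
$\st(\sigma)\ge N/2$ and $s_1\ge1$ suffice.

Otherwise choose a basis $\tau\subset\sigma$. Since
$U_\sigma U_\sigma^t-U_\tau U_\tau^t$ has rank at most $k\le j$, interlacing and
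\eqref{eq-main} give
$$
s_j(U_\sigma^\dagger U)\ge s_{2j}(U_\tau^\dagger U)\ge\frac{c\rho}{\log^{24}(2+\rho)} .
$$
Both claims follow, because $s_1\ge s_j$ and $\st(\sigma)\ge js_j^2\ge(N/\rho)s_j^2$.
\end{proof}

Let us now allow the selected columns to be reweighted. An \emph{ultrasparsifier} with $k$
extra columns and condition number $\kappa$ is a family of weights $w_i\ge0$, at most
$n+k$ of them nonzero, such that
$$
\sum_iw_iu_iu_i^t\preceq UU^t\preceq\kappa\sum_iw_iu_iu_i^t .
$$
For $k\ge1$, graphs have ultrasparsifiers with $\kappa\le(N/k)\log^{O(1)}N$
\cite{ST,KMST}. For an arbitrary matrix, the theorem of Batson-Spielman-Srivastava
\cite{BSS} (see also \cite{JS}) gives
$$
\kappa\le\Big(\frac{\sqrt{n+k}+\sqrt n}{\sqrt{n+k}-\sqrt n}\Big)^2\le16\,(N/k)^2 .
$$
For $2$-complexes the correct exponent is $2$.

\begin{coro}\label{cor-ultra}
Every ultrasparsifier of $U$ with $k$ extra columns has
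$\kappa\ge c\rho^2/\log^{48}(2+\rho)$.
\end{coro}

\begin{proof}
From $w_iu_iu_i^t\preceq UU^t$ we get $w_i\,u_i^t(UU^t)^\dagger u_i\le1$, hence $w_i\le2$.
Let $\sigma$ be a set of size $n+k$ containing the support of $w$. Then
$UU^t\preceq2\kappa\,U_\sigma U_\sigma^t$. Thus $\sigma$ is spanning and
$s_1(U_\sigma^\dagger U)^2\le2\kappa$, and Corollary~\ref{cor-trace} applies.
\end{proof}

\begin{Rq}
For $k=0$, these results place the worst stretch of a best basis between $N^{3/2-o(1)}$
and $N^2$. We do not determine the exponent in this case. The construction is
probabilistic, and the powers of the logarithm have not been optimized.
\end{Rq}

\section{Proof of Theorem~\ref{fast}}

Throughout this section $\eps=1/(100q)$, so that $K=18\eps^{-5}$. We need two estimates on
standard Gaussian matrices, that is, matrices with independent $\mathcal N(0,1)$ entries.
They are proved in the Appendix.

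\begin{lem}\label{gauss1}
Let $1\le p\le D$, let $\Gamma$ be a standard Gaussian matrix with $p$ columns, and let
$0\preceq Q\preceq\eps^{-1}Id$ satisfy $\Tr Q\ge8\eps^{-5}D$. With probability at least
$1-e^{-D^2}$, there is a subspace of $\R^p$ of codimension at most $\eps^2D$ on which
$$
(1-\eps)^2\Tr(Q)\Vert y\Vert^2\le\langle Q\Gamma y,\Gamma y\rangle
\le(1+\eps)^2\Tr(Q)\Vert y\Vert^2 .
$$
\end{lem}

For $0\le\theta\le1$ put $\varphi(\theta)=\min\{3/2,\ \theta/(2-2\theta)\}$, with
$\varphi(1)=3/2$. Since $\theta-(4\theta-1)(1-\theta)=(2\theta-1)^2$, we have
\begin{equation}\label{tangent}
\varphi(\theta)\ge2\theta-\tfrac12 .
\end{equation}

\begin{lem}\label{gauss2}
Let $1\le p\le D$ and $D\ge1/\eps$. Let $G$ be a $D\times p$ standard Gaussian matrix and
$S=\frac2DG^tG$. With probability at least $1-2e^{-8\eps^5D^2}$,
$$
\Tr S\le12D\qquad\text{and}\qquad
\Tr(S+2\eps Id)^{-1}\ge D\big((1-20\eps)\varphi(p/D)-2\eps\big).
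$$
\end{lem}

The kernel of $A$ will be trapped between two subspaces which get closer at each step. Let
$m\ge d$ be positive even integers. A \emph{pair of type $(m,d)$} consists of subspaces
$L^-\subset L^+$ of $\R^m$ with $\dim L^\pm=(m\pm d)/2$. Its \emph{gap} is the
$d$-dimensional space $W=L^+\cap(L^-)^\perp$. The \emph{dual pair}
$(L^+)^\perp\subset(L^-)^\perp$ has the same type and the same gap. A set $\sigma$ is
\emph{admissible} if
$$
\R^\sigma\cap L^-=\{0\}\qquad\text{and}\qquad\R^\sigma+L^+=\R^m .
$$
Equivalently, $\sigma^c$ is admissible for the dual pair. For admissible $\sigma$, the
space $X_\sigma=\R^\sigma\cap L^+$ has dimension $p=|\sigma|-(m-d)/2$, and $P_W$ is
injective on it, so $0\le p\le d$. Let $0<\mu_1\le\dots\le\mu_p$ be the eigenvalues of the
quadratic form $\Vert P_Wx\Vert^2$ on $X_\sigma$.

We say that the pair is \emph{$\alpha$-good} if, both for the pair and for its dual, every
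admissible set satisfies
\begin{align}
&\sum_{i\le p}\frac1{\alpha\mu_i+\eps}\ge2p-\frac d2,\label{good1}\\
&\#\{i:\ \alpha\mu_i>200\}\le d/8 .\label{good2}
\end{align}
Only \eqref{good2} is used at the end, but \eqref{good1} is what propagates. Its right side
is affine in $p$, so a selection gains nothing by being unevenly spread among several
copies of the pair. We will iterate the following lemma.

\begin{lem}\label{iteration}
Suppose that $d^2=Km$ and that there is an $\alpha$-good pair of type $(m,d)$. Then there
is an $\alpha'$-good pair of type $(K^2m,Kd)$, where $\alpha'=(1-50\eps)K\alpha$.
\end{lem}

\begin{proof}
Put $M=K^2m$, $D=Kd$, $h=(K-1)D/2$ and $r=\lfloor\eps^2D\rfloor$. Note that
$M=D^2/K\le\eps^5D^2$. Take $K^2$ copies of the given pair on disjoint sets of
coordinates. Let $\mathcal L^\pm\subset\R^M$ be the direct sums of the spaces $L^\pm$, and
$H$ the direct sum of the gaps, so that $\dim H=2h+D$. Choose a uniformly random
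orthogonal decomposition
$$
H=H^-\oplus W'\oplus H^+,\qquad\dim H^\pm=h,\quad\dim W'=D .
$$
The new pair is
$$
L'^-=\mathcal L^-\oplus H^-,\qquad L'^+=L'^-\oplus W' .
$$
Its dual arises in the same way from the dual of the given pair, with $H^-$ and $H^+$
exchanged. So the estimates below apply to the dual as well.

If $\sigma$ is admissible for the new pair, then its part in each copy is admissible, and
$p=|\sigma|-(M-D)/2$ lies in $[0,D]$. These two conditions do not depend on the random
decomposition. Fix $\sigma$ satisfying them, with $p\ge1$, the case $p=0$ being trivial.

The space $X=\R^\sigma\cap\mathcal L^+$ has dimension $h+p$, and $P_H$ maps it bijectively
onto a subspace $V\subset H$. Let $(x_i)$ be an orthonormal eigenbasis of the form
$\Vert P_Hx\Vert^2$ on $X$. Its eigenvalues $\mu_i$ are those of all the copies taken
together. The vectors $v_i=\mu_i^{-1/2}P_Hx_i$ form an orthonormal basis of $V$. Define
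$Q$ on $V$ by $Qv_i=(\alpha\mu_i+\eps)^{-1}v_i$. Then $0\preceq Q\preceq\eps^{-1}Id$ and
\begin{equation}\label{lift}
\Vert x\Vert^2\ge\alpha\langle QP_Hx,P_Hx\rangle\qquad(x\in X).
\end{equation}
Summing \eqref{good1} over the copies, we get
$$
\Tr Q\ge2(h+p)-KD/2\ge(K-2)D/2\ge8\eps^{-5}D .
$$

The projection $P_H$ maps $X'=\R^\sigma\cap L'^+$ bijectively onto $T=V\cap(H^+)^\perp$,
which has dimension $p$ almost surely. Let $\mu'_i$ and $\nu_i$ be the eigenvalues, in
increasing order, of the form $\Vert P_{W'}\cdot\Vert^2$ on $X'$ and on $T$ respectively.

We first compare $\mu'_i$ with $\nu_i$. The law of $H^+$ is invariant under the orthogonal
group of $V$, so $T$ is a uniformly random subspace of $V$. It thus has the law of the
range of a standard Gaussian map $\R^p\to V$. Apply Lemma~\ref{gauss1} to $Q$ and to the
identity of $V$, noting that $h\le\dim V\le(K+1)D/2$. With probability at least
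$1-2e^{-D^2}$, the space $T$ has a subspace of codimension at most $2r$ on which
$$
\langle Qz,z\rangle\ge\Big(\frac{1-\eps}{1+\eps}\Big)^2\frac{K-2}{K+1}\Vert z\Vert^2
\ge(1-5\eps)\Vert z\Vert^2 .
$$
Since $P_{W'}=P_{W'}P_H$, inequality \eqref{lift} and the min-max principle give
\begin{equation}\label{stage1}
(1-5\eps)\,\alpha\mu'_i\le\nu_{i+2r}\qquad(i\le p-2r).
\end{equation}

Next we estimate $\nu_i$. Given $H^+$, the space $T$ is fixed inside $H\cap(H^+)^\perp$,
which has dimension $h+D=(K+1)D/2$, and $W'$ is a uniformly random subspace of the latter.
By rotation invariance, $(\nu_i)$ has the same law as when $W'$ is spanned by the first
$D$ coordinates of $\R^{h+D}$ and $T$ is the range of an $(h+D)\times p$ standard Gaussian
matrix $\Gamma$. Enlarging the probability space, we may realize $(\nu_i)$ in this way. Let
$G$ consist of the first $D$ rows of $\Gamma$, and let $\gamma_1\le\dots\le\gamma_p$ be the
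eigenvalues of $S=\frac2DG^tG$. By Lemma~\ref{gauss1}, with probability at least
$1-e^{-D^2}$ we have $\Vert\Gamma y\Vert^2\ge(1-\eps)^2\frac{KD}2\Vert y\Vert^2$ on a
subspace of codimension at most $r$. Hence $(1-\eps)^2K\nu_i\le\gamma_{i+r}$ for
$i\le p-r$. Together with \eqref{stage1}, this gives
$(1-7\eps)K\alpha\mu'_i\le\gamma_{i+3r}$, and therefore
\begin{equation}\label{stage2}
\alpha'\mu'_i\le(1-41\eps)\,\gamma_{i+3r}\qquad(i\le p-3r).
\end{equation}

Assume also that the conclusions of Lemma~\ref{gauss2} hold. By \eqref{stage2}, at most
$3r+12D/200\le D/8$ indices satisfy $\alpha'\mu'_i>200$, which is \eqref{good2}. Condition
\eqref{good1} is trivial if $p\le D/4$. Otherwise $\varphi(p/D)\ge1/6$. Using
\eqref{stage2} and $1-41\eps\ge1/2$, we obtain
\begin{align*}
\sum_i\frac1{\alpha'\mu'_i+\eps}
&\ge\frac1{1-41\eps}\Big(\Tr(S+2\eps Id)^{-1}-\frac{3r}{2\eps}\Big)\\
&\ge\frac{D}{1-41\eps}\Big((1-20\eps)\varphi(p/D)-\frac72\eps\Big)\ge D\varphi(p/D).
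\end{align*}
By \eqref{tangent} this is at least $2p-D/2$, which is \eqref{good1}.

For a fixed $\sigma$, the total probability of failure is at most
$5e^{-8\eps^5D^2}\le5e^{-8M}$. There are at most $2^M$ sets to consider for the pair, and
as many for its dual. Since $10\cdot2^Me^{-8M}<1$, some decomposition works for all of
them.
\end{proof}

Gluing two copies of a good pair multiplies the gain coming from the pair by the gain
coming from its dual.

\begin{lem}\label{glue}
Let $L^-\subset L^+$ be an $\alpha$-good pair of type $(m,d)$ with gap $W$, and let
$$
L=\{(x,x')\in L^+\oplus L^+:\ P_Wx=P_Wx'\}\subset\R^{2m}.
$$
For every set $J$ of at most $m$ coordinates, $L$ has a subspace of dimension at least
$d/8$ on which $\Vert z_J\Vert\le(200/\alpha)\Vert z\Vert$.
\end{lem}

\begin{proof}
Put $t=200/\alpha$, and note that $\dim L=m$. Suppose first that $z\mapsto z_J$ is a
bijection from $L$ onto $\R^J$, that is, $\R^{2m}$ is the direct sum of $L$ and
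$\R^{J^c}$. Let $J_1,J_2$ be the parts of $J$ in the two copies, and $\sigma_1,\sigma_2$
their complements. Since $L^-\oplus L^-\subset L\subset L^+\oplus L^+$, both $\sigma_i$ are
admissible. The dimensions $p_i=\dim X_{\sigma_i}$ add up to $d$, so we may assume that
$p_1\ge d/2$.

The set $J_2$ is admissible for the dual pair, and $Y=\R^{J_2}\cap(L^-)^\perp$ has
dimension $d-p_2=p_1$. By \eqref{good2}, there are subspaces $X_0\subset X_{\sigma_1}$ and
$Y_0\subset Y$, each of codimension at most $d/8$, on which
$\Vert P_Wv\Vert^2\le t\Vert v\Vert^2$. For $y\in Y_0$, let $z=(x,x')$ be the vector of $L$
with $z_J=(0,y)$. Then $x\in X_{\sigma_1}$ depends linearly on $y$. Thus $x\in X_0$ for all
$y$ in a subspace of dimension at least $d/4$. For such $y$, as $x'\in L^+$ and
$y\perp L^-$,
$$
\Vert y\Vert^2=\langle x',y\rangle=\langle P_Wx',P_Wy\rangle
=\langle P_Wx,P_Wy\rangle\le t\Vert x\Vert\,\Vert y\Vert .
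$$
So in this case $\Vert z_J\Vert\le t\Vert z\Vert$ on a subspace of dimension at least
$d/4$.

For a general $J$, let $a=\dim\{z\in L:z_J=0\}$. If $a\ge d/8$ we are done. Otherwise,
choose $m-a$ coordinates in $J$ which are independent as linear forms on $L$, and complete
them to a set $J'$ of $m$ independent coordinates. Then $|J\setminus J'|\le a<d/8$. Apply
the first case to $J'$, and impose in addition $z_{J\setminus J'}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
The pair $\{0\}\subset\R^K$ has type $(K,K)$ and is its own dual. All its $\mu_i$ equal
$1$, and $p/(\frac12+\eps)\ge3p/2\ge2p-K/2$, so it is $\frac12$-good. Applying
Lemma~\ref{iteration} repeatedly, we get pairs $L_i^-\subset L_i^+$ of type
$(m_i,d_i)=(K^{2i+1},K^{i+1})$, with gaps $W_i$. The pair with $i=\ell$ is $\alpha$-good
for
$$
\alpha=\tfrac12(1-50\eps)^\ell K^\ell\ge\tfrac14K^\ell=\frac m{4d}.
$$
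The space $L$ of Lemma~\ref{glue} therefore has the property required of $\ker A$.

It remains to factor $A$. We define matrices $B_i$ with orthonormal rows, of which the
first $d_i$ span $W_i$ and the others span $(L_i^+)^\perp$. Take $B_0=Id$ and
$B_{i+1}=F_{i+1}(B_i\oplus\dots\oplus B_i)$. Here $F_{i+1}$ maps the $Kd_{i+1}$
coordinates of $H$ to orthonormal coordinates of $W'$ and $H^+$, and copies the remaining
coordinates. It has orthonormal rows and at most $(Kd_{i+1})^2+m_{i+1}\le2K^3m_{i+1}$
nonzero entries. By induction, $B_\ell$ is a product of $\ell$ matrices with orthonormal
rows, each with at most $2K^3m$ nonzero entries. Finally let $A=F(B_\ell\oplus B_\ell)$,
where $F$ replaces the two vectors $w,w'$ of gap coordinates by $(w-w')/\sqrt2$ and copies
the other coordinates. Then $\ker A=L$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

We now turn the matrix $A$ into a complex. Reducing a linear system to equations with
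three terms is standard, see for instance \cite{KZ}. The idea of representing such
equations by surfaces glued along circles is taken from Ding, Kyng, Probst Gutenberg and
Zhang \cite{DKPZ}. We have to arrange in addition that the new columns create no good
basis.

Call a homogeneous linear system \emph{simple} if each equation involves one, two or three
distinct unknowns, with coefficients $\pm1$, and each unknown occurs in some equation.

\begin{lem}\label{complex}
To every simple system one can associate a simplicial $2$-complex with the following
properties. Its triangles are divided into classes, one for each unknown, and an unknown
occurring in $g$ equations has between $2$ and $Cg$ triangles. For a suitable orientation,
the real $2$-cycles are exactly the chains which are constant on each class and whose
values solve the system. Every edge lies in at most three triangles, every vertex has
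degree at most $C$, and the complex embeds in $\R^4$.
\end{lem}

\begin{proof}
Take disjoint oriented circles made of three edges, one for each equation. For an unknown
with $g$ occurrences, take an oriented triangulated sphere with $O(g)$ triangles and
bounded degrees, containing $g$ triangles no two of which meet or are joined by an edge.
The boundary of a long triangular prism will do. Remove these $g$ triangles, and glue the
boundaries of the holes to the circles of the $g$ equations. The gluing preserves or
reverses orientation according to the sign of the coefficient.

Every simplex not lying in a circle has a vertex which belongs to only one surface, so the
result is a simplicial complex. The bounds on edges and degrees are clear. The boundary of
a chain vanishes on the interior edges of a surface exactly when the chain is constant on
that surface. It then vanishes on a circle exactly when the corresponding equation holds.
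The embedding is described in the Appendix.
\end{proof}

If $U$ is the boundary matrix of such a complex, every $z\in\ker U$ satisfies
$z_i^2\le\Vert z\Vert^2/2$, since each class has at least two triangles. Hence
\begin{equation}\label{leverage}
u_i^t(UU^t)^\dagger u_i=1-\Vert P_{\ker U}e_i\Vert^2\ge\tfrac12 .
\end{equation}
Summing over $i$, the rank is at least half the number of triangles.

\begin{lem}\label{piece}
For every integer $q\ge1$ there are a positive integer $r_q$ and a complex $\Delta_q$ as in
Lemma~\ref{complex}, with $N_q$ triangles, such that
$$
N_q\le Cq^{32}4^q,\qquad N_q\le Cq^{22}2^q\,r_q,
$$
and such that for every basis $\sigma$ of its boundary matrix $U$, at least $r_q$ singular
values of $U_\sigma^\dagger U$ are at least $c2^q$.
\end{lem}

\begin{proof}
Apply Theorem~\ref{fast} with the least $\ell$ for which $K^\ell\ge2^q$. Then
$1\le\ell\le q$ and
$$
2^q\le m/d\le K2^q,\qquad m\le K^34^q,\qquad\log m=O(q).
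$$

We first round $A$. Let $b=\lceil\log_2(4m^2(\ell+1))\rceil=O(q)$. Round the entries of each
$A_i$ towards zero to multiples of $2^{-b}$, call the result $\tilde A_i$, and let
$\tilde A=\tilde A_{\ell+1}\cdots\tilde A_1$. Each factor has at most $2m$ rows and
columns, so $\Vert\tilde A_i-A_i\Vert\le1/(2m(\ell+1))$ and $\Vert\tilde A-A\Vert\le1/m$.
Thus $s_m(\tilde A)\ge1/2$, the kernel of $\tilde A$ has dimension $m$, and projecting a
vector $x\in\ker A$ onto it moves $x$ by at most $2\Vert x\Vert/m$. Consequently, for
every $J_0$ with $|J_0|\le m$, there is a subspace of $\ker\tilde A$ of dimension $d/8$ on
which
\begin{equation}\label{rounded}
\Vert x_{J_0}\Vert\le2000\,\frac dm\,\Vert x\Vert .
\end{equation}

Next we write $\tilde Ax=0$ as a simple system. Let $a$ be an integer to be fixed below.
For $i\le2m$ and $1\le s\le a$, introduce the \emph{input unknowns} $x_{i,0}=x_i$,
$x_{i,s}$ and $x'_{i,s}$, with the equations
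$$
x_{i,s}=x'_{i,s},\qquad x_{i,s}+x'_{i,s}=x_{i,s-1}.
$$
They force $x_{i,s}=x'_{i,s}=2^{-s}x_i$. All further unknowns are called \emph{inner}. The
first ones are $y_i=x_{i,a}$. Starting from $y$, apply successively the integer matrices
$2^b\tilde A_1,\dots,2^b\tilde A_{\ell+1}$. Each new unknown is defined as a signed copy
of an earlier inner unknown, or as a signed sum of two distinct ones. By binary expansion,
each nonzero matrix entry requires $O(b)$ such steps. Finally, add equations setting the
outputs to zero. The solutions of the system are parametrized by $x\in\ker\tilde A$. Let
$\Delta_q$ be the associated complex, and $z(x)$ the $2$-cycle corresponding to $x$.

The inner unknowns have $O(b\ell K^3m)=O(q^2K^3m)$ occurrences in total, and so they
account for $O(q^2K^3m)$ triangles, whatever the value of $a$. Their values are at most
$(2m2^b)^{\ell+1}2^{-a}\Vert x\Vert$ in modulus. We can therefore choose $a=O(q^2)$ so that
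the part of $z(x)$ carried by these triangles has norm at most $\Vert x\Vert/m$. This makes
them act as a fixed block, since a basis gains nothing by leaving them out. Each input
unknown occurs at most three times. Hence $N_q\le Cq^2K^3m$, which gives both bounds on
$N_q$ with $r_q=d/8$.

Now let $\sigma$ be a basis and $J=\sigma^c$, so that $|J|=\dim\ker U=m$. Let $J_0$ be the
set of $i$ such that $J$ contains a triangle of one of the unknowns $x_{i,s}$, $x'_{i,s}$.
Then $|J_0|\le m$. Since $\sum_s4^{-s}$ converges,
$$
\Vert z(x)_J\Vert^2\le C\Vert x_{J_0}\Vert^2+\frac{\Vert x\Vert^2}{m^2},
\qquad\text{while}\qquad\Vert z(x)\Vert\ge\Vert x\Vert .
$$
By \eqref{rounded}, we have $\Vert z\Vert\ge c2^q\Vert z_J\Vert$ on a subspace of $\ker U$
of dimension $r_q$.

Put $Y=U_\sigma^\dagger U_J$. Every $z\in\ker U$ satisfies $z_\sigma=-Yz_J$, so
$\Vert z\Vert^2=\langle(Id+Y^tY)z_J,z_J\rangle$. Thus $Id+Y^tY$ has $r_q$ eigenvalues at
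least $c^24^q$. By \eqref{leverage}, $Y$ has at least as many rows as columns, so the same
holds for $Id+YY^t=(U_\sigma^\dagger U)(U_\sigma^\dagger U)^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each $q\ge1$ take $\lfloor N/(2q^2N_q)\rfloor$ disjoint copies of $\Delta_q$. This uses
fewer than $N$ triangles, and we add isolated triangles to reach $N$. The last two
sentences of the theorem follow from Lemma~\ref{complex} and \eqref{leverage}.

The matrix $U$ is block diagonal, and a basis $\sigma$ is a union of bases of the blocks.
So the singular values of $U_\sigma^\dagger U$ are those of the blocks taken together, and
all $n$ of them are at least $1$. By Lemma~\ref{piece}, there is a constant $C_1\ge1$ such
that the numbers $t_q=C_1q^{24}2^q$ satisfy
$$
2q^2N_q\le t_q^2\qquad\text{and}\qquad4q^2N_q\le t_q\,r_q .
$$
Let $\sqrt N\le j\le n$. If $N/j<t_1$, then \eqref{eq-main} follows from $s_j\ge1$.
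Otherwise let $q$ be the largest integer with $t_q\le N/j$. Then $2q^2N_q\le(N/j)^2\le N$,
so there are at least $N/(4q^2N_q)$ copies of $\Delta_q$. They provide at least
$N/t_q\ge j$ singular values which are at least $c2^q$. Since $t_{q+1}>N/j$ and
$q\le\log_2(N/j)$, we conclude that
$$
s_j(U_\sigma^\dagger U)\ge c2^q\ge\frac{c\,N/j}{\log^{24}(2+N/j)} .\qedhere
$$
\end{proof}

\section{Appendix}

The two Gaussian lemmas follow from standard random matrix arguments. We use two classical
facts. First, if $f$ is $\lambda$-Lipschitz for the Hilbert-Schmidt norm and $\Gamma$ is
standard Gaussian, then each of the events $\pm(f(\Gamma)-\E f(\Gamma))>t$ has probability
at most $e^{-t^2/(2\lambda^2)}$ \cite{L}. Second, by Mirsky's inequality, the vector of
singular values is a $1$-Lipschitz function of the matrix, from the Hilbert-Schmidt norm
to the Euclidean norm.

\begin{proof}[Proof of Lemma~\ref{gauss1}]
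Put $\tau=\Tr Q$ and $s_i=s_i(Q^{1/2}\Gamma)$, and let
$f(\Gamma)=\big(\sum_{i\le p}(s_i-\sqrt\tau)^2\big)^{1/2}$. This function is
$\eps^{-1/2}$-Lipschitz. Since $(s-\sqrt\tau)^2\le(s^2-\tau)^2/\tau$ for $s\ge0$,
$$
\E f^2\le\frac1\tau\,\E\Vert\Gamma^tQ\Gamma-\tau Id\Vert_{\rm HS}^2
=\frac{p(p+1)\Tr Q^2}{\tau}\le\frac{2D^2}\eps .
$$
Concentration with $t=D\sqrt{2/\eps}$ gives $f^2\le8D^2/\eps$ with probability at least
$1-e^{-D^2}$. In that case at most $8D^2/(\eps^3\tau)\le\eps^2D$ indices satisfy
$|s_i-\sqrt\tau|>\eps\sqrt\tau$. The right singular vectors of the other indices span the
required subspace.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gauss2}]
With probability at least $1-e^{-D^2}$ we have $\Vert G\Vert_{\rm HS}\le(1+\sqrt2)D$, and
then $\Tr S\le12D$.

Put $\eta=2\eps$, $\theta=p/D$ and $\tau=\frac1D\E\Tr(S+\eta Id)^{-1}$. Let $g$ be the
first column of $G$, let $G_1$ consist of the other columns, and let
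$S_1=\frac2DG_1^tG_1$. The Schur complement formula gives
$$
\frac1{\big((S+\eta Id)^{-1}\big)_{11}}
=\eta+\frac{2\eta}D\,g^t\Big(\frac2DG_1G_1^t+\eta Id\Big)^{-1}g .
$$
By interlacing, $\Tr(S_1+\eta Id)^{-1}\le\Tr(S+\eta Id)^{-1}$. So the expectation of the
right side is
$$
\eta+\frac2D\Big(D-p+1+\eta\,\E\Tr(S_1+\eta Id)^{-1}\Big)\le2(1-\theta)+2\eta+2\eta\tau .
$$
By Jensen's inequality and the symmetry between columns, either $\tau\ge3/2$ or
$$
\tau\ge\frac\theta{2(1-\theta)+10\eps}.
$$
For $\theta\le3/4$ this fraction is at least $(1-20\eps)\varphi(\theta)$. The same holds
for $\theta\ge3/4$, because the fraction increases while $\varphi$ is constant. In all
cases $\tau\ge(1-20\eps)\varphi(\theta)$.

Finally, $s\mapsto(s^2+\eta)^{-1}$ is $\eta^{-3/2}$-Lipschitz, so
$G\mapsto\Tr(S+\eta Id)^{-1}$ is $\sqrt2\,\eta^{-3/2}$-Lipschitz. It falls below
$D(\tau-\eta)$ with probability at most $e^{-\eta^5D^2/4}=e^{-8\eps^5D^2}$.
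\end{proof}

\begin{proof}[The embedding in Lemma~\ref{complex}]
Surfaces glued along circles are known to embed in $\R^4$ \cite{MO}. In our case this can
be seen directly. A neighbourhood of the circle of an equation is the product of a circle
with a star having at most three branches. Place these neighbourhoods as surfaces of
revolution in disjoint balls of $\R^3\times\{0\}$, so that their free boundary circles
bound pairwise disjoint flat discs. Number the unknowns $1,2,\dots$, and extend the free
circles belonging to the $v$-th unknown vertically up to $\R^3\times\{v\}$. In that
hyperplane, fill them with their discs and join consecutive discs by thin disjoint tubes.
The tubes can avoid all the other disc points and can be attached on the sides required by
the orientations, since finitely many disjoint discs do not separate $\R^3$. This
completes the sphere with holes of the $v$-th unknown without meeting any other surface.
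\end{proof}

\end{document}
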